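# Independent nonsmooth constraints remove at least k/(400 ln n) dimensions, with an application to vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of the feasible set of a nonsmooth problem with vanishing constraints under NNAMCQ, stated with the Clarke subdifferential. First, we consider $k$ locally Lipschitz functions on $\mathbb R^n$, $n\ge2$, for which every choice of Clarke subgradients at a point is linearly independent. We prove that near this point their common level sets have Hausdorff dimension at most $n-k/(400\ln n)$. The exponent depends neither on the Lipschitz constants nor on the modulus of independence, and it also controls the volume of the approximately feasible set. Then, we show that the codimension can be as small as $(\frac12+\varepsilon)k$ when $k$ and $n/k$ are large. Thus the classical rule that each independent equation removes one dimension fails, but remains true up to a factor $O(\log n)$.

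**Keywords.** Vanishing constraints, Nonsmooth optimization, Constraint qualification, Clarke subdifferential, Hausdorff dimension.

**2020 Mathematics Subject Classification.** 49J52, 90C33, 26B10, 28A78.

## 1. Introduction

Achtziger and Kanzow [1] introduced mathematical programs with vanishing constraints (MPVC in brief). Kazemi and Kanzi [10], and then Mokhtavayi, Heydari and Kanzi [13], studied the nonsmooth problem

$$
\begin{array}{llll}
(P) & \min & f(x) & \\
 & s.t. & H_i(x) \geq 0, & i \in I := \{1, \dots, m\}, \\
 & & G_i(x)H_i(x) \leq 0, & i \in I,
\end{array}
$$

with locally Lipschitz data on $\mathbb R^n$. The main assumption of [13] is the no nonzero abnormal multiplier constraint qualification (NNAMCQ), which comes from the theory of equilibrium constraints [18].

If $G_i(\hat x)>0$ at a feasible point $\hat x$, the $i$-th pair of constraints reduces near $\hat x$ to the equation $H_i(x)=0$. Suppose that this happens for $k$ indices. For smooth data, NNAMCQ then confines the feasible set to a manifold of dimension $n-k$. These thin parts of the feasible set are a characteristic difficulty of MPVCs. Our aim is to find out how thin they must be for Lipschitz data.

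For such data, NNAMCQ says about these equations that every choice of subgradients, one for each $H_i$, is linearly independent. This is the usual nonsmooth form of the linear independence constraint qualification, so the question concerns equality constraints in general. Let $c(k,n)$ be the infimum of the local codimensions of zero sets of $k$ such functions on $\mathbb R^n$ (Definition 2).

Clarke's inverse function theorem [3] settles the case $k=n$. His implicit function theorem [4] gives codimension $k$ if the subgradients remain independent on one fixed $k$-dimensional subspace. Jongen, Rückmann and Shikhman [9] use a strengthened condition of this kind for complementarity constraints. However, a compact convex family of surjections need not have such a subspace; see Izmailov [8]. In Example 2 below, $n\le k^3$ and no three of the $k$ constraints have one. Kondo [12] approximates Lipschitz maps of maximal Clarke rank by smooth fibrations, but this does not estimate the size of the original fibers.

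Our main result, Theorem 4, gives

$$
c(k,n)\ \ge\ \frac{k}{400\ln n}\qquad(1\le k\le n,\ n\ge2). \tag{1.1}
$$

Linear equations show that $c(k,n)\le k$. Hence (1.1) is optimal up to a logarithmic factor, and $c(k,n)=k^{1-o(1)}$ whenever $\ln n=k^{o(1)}$. For a given system, $n$ may be replaced inside the logarithm by the dimension $N\ge2$ of any subspace containing the subgradients. As a complement, Theorem 6 shows that $c(k,n)\le(\frac12+\varepsilon)k$ when $k$ and $n/k$ are large.

The proof of (1.1) has two parts. We first choose one direction for each sign pattern on half of the constraints, so that no admissible gradient is nearly orthogonal to almost all of them, even under a biased distribution of signs. This uses Forster's theorem [6], the Sauer–Shelah lemma [16, 17], and extrapolation in a correlation parameter. The last idea is in the spirit of Razborov's method in communication complexity [14]. We then construct weights that increase along these directions and integrate by parts.

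Section 2 collects the results that we use. Section 3 proves the lower bound and applies it to (P). Section 4 contains the upper bound and two examples.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, $d_A$ for the distance to a set $A$, and $A_\varepsilon:=\{d_A\le\varepsilon\}$. Hausdorff dimension is denoted by $\dim$, and

$$\dim(A,\hat x):=\inf\{\dim(A\cap B)\mid B\text{ is a ball centered at }\hat x\}.$$

If $A\subset\mathbb R^n$ is bounded and $\operatorname{vol}(A_\varepsilon)=O(\varepsilon^\gamma)$ as $\varepsilon\to0$, then its upper box dimension and its Hausdorff dimension are at most $n-\gamma$; see [5].

The Clarke subdifferential $\partial_c\varphi(x)$ of a locally Lipschitz function is the convex hull of the limits of gradients at points tending to $x$. It is compact and upper semicontinuous in $x$, and

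$$\partial_c(\alpha\varphi_1+\beta\varphi_2)(x)\subseteq\alpha\,\partial_c\varphi_1(x)+\beta\,\partial_c\varphi_2(x)\qquad(\alpha,\beta\in\mathbb R).\tag{2.1}$$

By Lebourg's mean value theorem, $\varphi(x)-\varphi(x')=\langle\xi,x-x'\rangle$ for a Clarke subgradient $\xi$ at some point of $[x,x']$. These facts are in [4].

The first theorem is a consequence of the Mordukhovich criterion for metric regularity.

**Theorem 1.** [15, 9.24 and 9.43] *Let $F:\mathbb R^n\to\mathbb R^p$ be locally Lipschitz, with $0\notin\partial_c\langle\beta,F\rangle(\hat x)$ for all $\beta\ne0$. Then there is $\mu>0$ such that*
$$d_{F^{-1}(F(x'))}(x)\le\mu\|F(x)-F(x')\|$$
*for all $x,x'$ near $\hat x$.*

**Theorem 2.** [6] *Let $X\subset\mathbb R^N$ be finite, with $|X|\ge N$, and suppose that any $N$ of its elements are linearly independent. Then there is an invertible linear map $T$ such that*
$$\frac1{|X|}\sum_{w\in X}\frac{(Tw)(Tw)^\top}{\|Tw\|^2}=\frac1N\,\mathrm{Id}.$$

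Put $\Sigma_k:=\{-1,1\}^k$. We use the following case of the Sauer–Shelah lemma.

**Theorem 3.** [16, 17] *If $\mathcal G\subseteq\Sigma_k$ and $|\mathcal G|>2^{k-1}$, then there are $\lceil k/2\rceil$ coordinates on which the elements of $\mathcal G$ realize every sign pattern.*

For $t\in[-1,1]^k$, the product probability on $\Sigma_k$ with mean $t$ is

$$\pi_t(s):=\prod_{i=1}^k\frac{1+t_is_i}{2}.$$

## 3. Lower Bound

Let $S$ be the feasible set of (P), and fix $\hat x\in S$. As in [13], the subscripts in $I_{+0},I_{0+},I_{00},I_{0-}$ give the signs of $H_i(\hat x)$ and $G_i(\hat x)$, in this order. Also, $I_0:=I_{0+}\cup I_{00}\cup I_{0-}$.

**Definition 1.** *NNAMCQ holds at $\hat x$ if the system*
$$0\in\sum_{i\in I_{00}\cup I_{+0}}\alpha_i\,\partial_cG_i(\hat x)-\sum_{i\in I_0}\beta_i\,\partial_cH_i(\hat x),$$
$$\alpha\ge0,\qquad \beta_i\ge0\ \ (i\in I_{0-}),\qquad\alpha_i\beta_i=0\ \ (i\in I_{00})$$
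*has only the solution $(\alpha,\beta)=0$.*

**Remark 1.** In [13] this condition is stated with the Mordukhovich subdifferential $\partial$. The proofs there use (2.1) with negative coefficients, which is valid for $\partial_c$ but not for $\partial$. The difference matters. For $f=x_2$, $H_1=x_2-|x_1|$ and $G_1=-1$, the origin is optimal and the qualification holds. Yet $\nabla f(0)$ is not a multiple of an element of $\partial H_1(0)=\{(\pm1,1)\}$. All our results concern the Clarke version.

**Definition 2.** *Locally Lipschitz functions $H_1,\dots,H_k$ on $\mathbb R^n$ are independent at $\hat x$ if*
$$0\in\sum_{i=1}^k\beta_i\,\partial_cH_i(\hat x)\ \Longrightarrow\ \beta=0.$$
*The number $c(k,n)$ is the infimum of $n-\dim(H^{-1}(0),\hat x)$ over all such $H=(H_1,\dots,H_k)$ with $H(\hat x)=0$.*

Until the end of the proof of Theorem 4, we assume that $H_1,\dots,H_k$ are independent at $\hat x$. We fix a subspace $E\subseteq\mathbb R^n$ of dimension $N\ge2$ containing all the sets $\partial_cH_i(\hat x)$. Then $k\le N$.

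The first lemma replaces the functions by normalized cones.

**Lemma 1.** *There are a closed ball $B_0$ centered at $\hat x$, an isomorphism $T:E\to\mathbb R^N$, and unit vectors $v_{s,l}\in\mathbb R^N$ $(s\in\Sigma_k,\ 1\le l\le N)$ with the following properties.*

(i) *Any $N$ of the vectors are linearly independent, and the average of the matrices $v_{s,l}v_{s,l}^\top$ is $\frac1N\mathrm{Id}$.*

(ii) *The convex cone $Q_i$ generated by all the vectors $s_iv_{s,l}$ is closed and pointed, and has nonempty interior.*

(iii) *If $x,x'\in B_0$, $x-x'\in E$ and $T(x-x')\in Q_i\setminus\{0\}$, then $H_i(x)>H_i(x')$.*

*Proof.* Let $s\in\Sigma_k$. By independence, the compact convex set $\operatorname{conv}\bigcup_is_i\partial_cH_i(\hat x)$ does not contain $0$. By separation,

$$\{w\in E\mid s_i\langle\xi,w\rangle>0\ \text{ for all }i\text{ and all }\xi\in\partial_cH_i(\hat x)\}$$

is nonempty and open in $E$. Choose $N$ vectors $w_{s,l}$ in each of these sets, so that any $N$ of the $N2^k$ chosen vectors are linearly independent. Take $T$ from Theorem 2 and put $v_{s,l}:=Tw_{s,l}/\|Tw_{s,l}\|$. This gives (i).

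The finitely many generators of $Q_i$ span $\mathbb R^N$. For $\xi\in\partial_cH_i(\hat x)$, the functional $\langle\xi,T^{-1}\cdot\rangle$ is positive on all of them. This gives (ii).

By upper semicontinuity, the same positivity holds for all $\xi\in\partial_cH_i(x)$ with $x$ in a small ball $B_0$. The mean value theorem now gives (iii). □

Let $d\ge2$ be the integer with $2N\le2^d<4N$, and put

$$\rho_j:=\frac14+\frac{j}{4d}\in\Big[\frac14,\frac12\Big]\qquad(j=0,\dots,d).$$

**Lemma 2.** *Let $P(z)=\sum_pc_pz^p$ be a real polynomial with $P(0)=1$ and $\sum_pc_p^2\le4N^2$. Then*
$$\frac1{d+1}\sum_{j=0}^d|P(\rho_j)|\ge\frac1{1000N^4}.$$

*Proof.* The Blaschke product $b(z):=\prod_{j=0}^d\frac{z-\rho_j}{1-\rho_jz}$ has modulus one on the unit circle. The mean of $|P|$ on this circle is at most $2N\le2^d$. The residue theorem for $P(z)/(zb(z))$ therefore gives

$$\Big|\frac1{b(0)}+\sum_{j=0}^d\frac{P(\rho_j)}{\rho_jb'(\rho_j)}\Big|\le2^d.\tag{3.1}$$

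We have $|b(0)|\le2^{-d-1}$ and $|b(0)|/\rho_j\le2^{-d}$. Moreover,

$$|b'(\rho_j)|\ge\prod_{l\ne j}|\rho_j-\rho_l|=\frac{j!\,(d-j)!}{(4d)^d}\ge\frac{d!}{(8d)^d}\ge(8e)^{-d}.$$

Multiplying (3.1) by $|b(0)|$, we obtain

$$1\le\frac12+(4e)^d\sum_j|P(\rho_j)|.$$

Finally, $(d+1)(e/4)^d\le\frac32$ for $d\ge2$. Hence $2(d+1)(4e)^d\le3\cdot16^d\le768N^4$. □

The next lemma supplies the directions for the main estimate. Put

$$\ell:=\lceil k/2\rceil,\qquad\delta:=\frac1{1000N^5},\qquad Q_i^*:=\{a\mid\langle a,q\rangle\ge0\ \text{ for all }q\in Q_i\}.$$

**Lemma 3.** *After renumbering the functions, there are vectors $u_\tau\in\mathbb R^N$ $(\tau\in\Sigma_\ell)$ with $\|u_\tau\|\le N$ and $\tau_iu_\tau\in Q_i$ for $i\le\ell$, such that*

$$\frac1{d+1}\sum_{j=0}^d\sum_{\tau\in\Sigma_\ell}\pi_{\rho_jt}(\tau)\,|\langle a,u_\tau\rangle|\ge\delta\tag{3.2}$$

*for every $t\in[-1,1]^\ell$, every $i\le\ell$, and every unit vector $a\in Q_i^*$.*

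*Proof.* Put $M(s):=\frac1N\sum_lv_{s,l}v_{s,l}^\top$. Its Frobenius norm is at most $1$. Write $M$ as a multilinear polynomial in $s\in\Sigma_k$ with matrix coefficients, and let $M_p$ be its homogeneous part of degree $p$. Lemma 1(i) gives $M_0=\frac1N\mathrm{Id}$. Since $\pi_{\rho\sigma}$ is a product measure,

$$\sum_{s\in\Sigma_k}\pi_{\rho\sigma}(s)M(s)=\sum_p\rho^pM_p(\sigma)\qquad(\sigma\in\Sigma_k,\ 0\le\rho\le1).\tag{3.3}$$

By orthogonality of the monomials, the average of $\sum_p\|M_p(\sigma)\|_F^2$ over $\sigma\in\Sigma_k$ is at most $1$. Thus

$$\mathcal G:=\Big\{\sigma\in\Sigma_k\ \Big|\ \sum_p\|M_p(\sigma)\|_F^2\le4\Big\}$$

contains at least three quarters of $\Sigma_k$. By Theorem 3, we may renumber so that $\mathcal G$ realizes every sign pattern on the first $\ell$ coordinates.

For $\tau\in\Sigma_\ell$, let $V_\tau$ consist of all $v_{s,l}$ for which $s$ extends $\tau$. As in Auerbach's lemma, choose $b_1,\dots,b_N\in V_\tau$ with the largest absolute determinant, which is nonzero by Lemma 1(i). Put

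$$u_\tau:=b_1+\dots+b_N.$$

Then $\|u_\tau\|\le N$, and $\tau_iu_\tau\in Q_i$ for $i\le\ell$.

Fix $i\le\ell$ and a unit vector $a\in Q_i^*$. By Cramer's rule, each $v\in V_\tau$ is a linear combination of the $b_l$ with coefficients in $[-1,1]$. Also, $\tau_i\langle a,b_l\rangle\ge0$ for every $l$. Consequently,

$$\langle a,v\rangle^2\le|\langle a,v\rangle|\le\sum_l|\langle a,b_l\rangle|=|\langle a,u_\tau\rangle|,$$

and so

$$\langle a,M(s)a\rangle\le|\langle a,u_\tau\rangle|\qquad\text{whenever }s\text{ extends }\tau.\tag{3.4}$$

The left side of (3.2) is affine in each coordinate of $t$. It therefore suffices to treat $t\in\Sigma_\ell$. Choose $\sigma\in\mathcal G$ extending $t$. The polynomial

$$P(z):=N\sum_p\langle a,M_p(\sigma)a\rangle z^p$$

satisfies the assumptions of Lemma 2. The marginal of $\pi_{\rho_j\sigma}$ on the first $\ell$ coordinates is $\pi_{\rho_jt}$. Hence (3.3) and (3.4) give

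$$0\le\frac{P(\rho_j)}N\le\sum_\tau\pi_{\rho_jt}(\tau)\,|\langle a,u_\tau\rangle|.$$

Averaging over $j$ and applying Lemma 2 proves (3.2). □

Call a nonempty compact set $D\subset\mathbb R^N$ an *antichain* if $(D-D)\cap Q_i=\{0\}$ for all $i$. We next describe an antichain by functions whose Lipschitz constants do not depend on $H$.

**Lemma 4.** *Let $D$ be an antichain. For each $i$ there is a $1$-Lipschitz function $h_i$ on $\mathbb R^N$ which vanishes on $D$ and satisfies $\nabla h_i\in Q_i^*$ and $\|\nabla h_i\|=1$ almost everywhere.*

*Proof.* The set $U:=D+Q_i$ is closed, and $U+Q_i\subseteq U$. Let $x\in D$ and $q\in Q_i\setminus\{0\}$. If $x-q\in U$, then $x-x'\in q+Q_i\subseteq Q_i\setminus\{0\}$ for some $x'\in D$, which is impossible. Letting $q\to0$, we see that $D\subseteq\operatorname{bd}U$.

Let $h_i:=d_{\mathbb R^N\setminus U}-d_U$ be the signed distance. It is $1$-Lipschitz and vanishes on $D$. Since $U+Q_i\subseteq U$, it is nondecreasing in every direction of $Q_i$. Thus its gradients lie in $Q_i^*$. Outside $\operatorname{bd}U$ they have norm one, as for any distance function.

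Finally, take $q\in\operatorname{int}Q_i$. Then $U+\lambda q\subseteq\operatorname{int}U$ for $\lambda>0$, so each line parallel to $q$ meets $\operatorname{bd}U$ at most once. Hence $\operatorname{bd}U$ has measure zero. □

We measure the size of $D$ at scale $R>0$ by

$$\Phi_D(R):=\int_{\mathbb R^N}e^{-d_D(y)/R}\,dy,$$

which is nondecreasing in $R$. The main estimate says that a polynomial change of scale produces an exponential change of size.

**Lemma 5.** *For every antichain $D$ and every $R>0$,*
$$\Phi_D(N^{-24}R)\le e^{-k/16}\,\Phi_D(R).$$

*Proof.* Take the functions $h_i$ from Lemma 4, and put $r:=\delta R/(750N)$. For $i\le\ell$, define

$$t_i(y):=\max\{-1,\min\{1,h_i(y)/r\}\}.$$

We use the weights

$$\chi:=e^{-d_D/R},\qquad\nu:=\exp\Big(-\frac16\sum_{i\le\ell}|t_i|\Big),\qquad W_{j,\tau}(y):=\nu(y)\,\pi_{\rho_jt(y)}(\tau).$$

Note that $\sum_\tau W_{j,\tau}=\nu$ for each $j$. Let

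$$\Omega:=\{y\mid |h_i(y)|<r\text{ for some }i\le\ell\}.$$

We first show that $W_{j,\tau}$ increases in the direction $u_\tau$. The gradient of a Lipschitz function vanishes almost everywhere on each of its level sets. Hence the sets $\{h_i=0\}$ and $\{|h_i|=r\}$ are null, and almost everywhere

$$\langle\nabla W_{j,\tau},u_\tau\rangle=\frac{W_{j,\tau}}r\sum_{i\le\ell:\,|h_i|<r}\Big(\frac{\rho_j\tau_i}{1+\rho_j\tau_it_i}-\frac{\operatorname{sign}t_i}6\Big)\langle\nabla h_i,u_\tau\rangle.$$

Here $\tau_i\langle\nabla h_i,u_\tau\rangle\ge0$ and $\rho_j/(1+\rho_j\tau_it_i)\ge\frac15$. Since $\frac15-\frac16=\frac1{30}$, it follows that

$$\langle\nabla W_{j,\tau},u_\tau\rangle\ge\frac{W_{j,\tau}}{30r}\sum_{i\le\ell:\,|h_i|<r}|\langle\nabla h_i,u_\tau\rangle|.$$

Apply (3.2) with $t=t(y)$ and $a=\nabla h_i(y)$. Almost everywhere, we obtain

$$\frac1{d+1}\sum_{j,\tau}\langle\nabla W_{j,\tau},u_\tau\rangle\ge\frac{\delta}{30r}\,\nu\,\mathbf 1_\Omega.\tag{3.5}$$

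Each function $\chi W_{j,\tau}$ is Lipschitz, and it decays exponentially together with its gradient. Therefore $\int\langle\nabla(\chi W_{j,\tau}),u_\tau\rangle=0$. Also, $|\langle\nabla\chi,u_\tau\rangle|\le N\chi/R$. Multiplying (3.5) by $\chi$ and integrating by parts gives

$$\frac\delta{30r}\int_\Omega\chi\nu\le\frac NR\int\chi\nu.$$

By the choice of $r$, the set $\Omega$ carries at most $\frac1{25}$ of $\int\chi\nu$. Outside $\Omega$ we have $\nu=e^{-\ell/6}$. Since $\ell\ge1$ and $\ell\ge k/2$,

$$\int\chi\nu\le\frac{25}{24}\,e^{-\ell/6}\,\Phi_D(R)\le e^{-\ell/8}\,\Phi_D(R)\le e^{-k/16}\,\Phi_D(R).\tag{3.6}$$

On the other hand, $|t_i|\le|h_i|/r\le d_D/r$. Thus

$$\chi\nu\ge\exp\Big(-\Big(\frac1R+\frac\ell{6r}\Big)d_D\Big).$$

Because $\ell\le N$ and $N\ge2$,

$$\frac1R+\frac\ell{6r}\le\frac{1+125000N^7}R\le\frac{2^{17}N^7}R\le\frac{N^{24}}R.$$

Hence $\int\chi\nu\ge\Phi_D(N^{-24}R)$, and (3.6) finishes the proof. □

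We can now prove the main result.

**Theorem 4.** *Let $H_1,\dots,H_k$ be locally Lipschitz on $\mathbb R^n$ and independent at $\hat x$. Suppose that the sets $\partial_cH_i(\hat x)$ lie in a subspace of dimension $N\ge2$, and put*
$$\gamma:=\frac k{400\ln N}.$$
*Then there are a ball $B$ centered at $\hat x$ and a constant $C$, both depending on $H$, such that*

$$\operatorname{vol}\{x\in B\mid\|H(x)-b\|\le\varepsilon\}\le C\varepsilon^\gamma\qquad(b\in\mathbb R^k,\ \varepsilon>0).\tag{3.7}$$

*In the concentric ball of half the radius, every level set of $H$ has upper box dimension and Hausdorff dimension at most $n-\gamma$. In particular, (1.1) holds.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $E^\perp$, and put $F:=(H,\Pi)$, with values in $\mathbb R^k\times E^\perp$. For $x'\in B_0$, Lemma 1(iii) shows that

$$D(x'):=\{T(x-x')\mid x\in B_0,\ F(x)=F(x')\}$$

is an antichain. All these sets lie in one ball of $\mathbb R^N$. Hence $\Phi_{D(x')}(1)\le C_1$, with $C_1$ independent of $x'$.

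Let $0<\varepsilon\le1$. Applying Lemma 5 a total of $\lfloor\ln(1/\varepsilon)/(24\ln N)\rfloor$ times, we get

$$\operatorname{vol}\big(D(x')_\varepsilon\big)\le e\,\Phi_{D(x')}(\varepsilon)\le e^{1+k/16}C_1\,\varepsilon^{k/(384\ln N)}\le C_2\,\varepsilon^\gamma.\tag{3.8}$$

If $w\in E^\perp$ and $0\in\sum_i\beta_i\partial_cH_i(\hat x)+w$, then $w=0$ and $\beta=0$. By (2.1), Theorem 1 applies to $F$. Choose a ball $B$ centered at $\hat x$ on which its estimate holds, with radius at most one third of that of $B_0$.

Fix $b$ and $\varepsilon$, and consider a nonempty slice, parallel to $E$, of the set in (3.7). Choose $x'$ in this slice. For any $x$ in the slice, a nearest point $x''$ of $F^{-1}(F(x'))$ satisfies

$$\|x-x''\|\le\min\{2\mu\varepsilon,\ \|x-x'\|\}.$$

In particular, $x''\in B_0$. Therefore $x\mapsto T(x-x')$ sends the slice into $D(x')_{2\mu\|T\|\varepsilon}$. For small $\varepsilon$, (3.8) bounds the $N$-dimensional measure of every slice by $C_3\varepsilon^\gamma$. Fubini's theorem gives (3.7) for these $\varepsilon$. Enlarging $C$ covers the other values.

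Finally, let $L$ be a Lipschitz constant of $H$ on $B$, and let $Z$ be the part of $H^{-1}(b)$ in the half ball. For small $\varepsilon$,

$$Z_\varepsilon\subseteq\{x\in B\mid\|H(x)-b\|\le L\varepsilon\}.$$

The dimension bounds follow. Taking $E=\mathbb R^n$ gives (1.1). □

We return to (P), and consider the relaxed feasible set

$$S(\varepsilon):=\{x\mid H_i(x)\ge-\varepsilon,\ \ G_i(x)H_i(x)\le\varepsilon,\ \ i\in I\}.$$

**Theorem 5.** *Let $n\ge2$, and suppose that NNAMCQ, in the sense of Definition 1, holds at $\hat x\in S$.*

(i) *For every $J\subseteq I_{0+}\cup I_{00}$,*
$$\dim\big(\{x\in S\mid H_i(x)=0,\ i\in J\},\,\hat x\big)\le n-\frac{|J|}{400\ln n}.$$

(ii) *Put $\gamma:=|I_{0+}|/(400\ln n)$. Then $\dim(S,\hat x)\le n-\gamma$, and $\operatorname{vol}(S(\varepsilon)\cap B)=O(\varepsilon^\gamma)$ for some ball $B$ centered at $\hat x$.*

*Proof.* Both assertions are trivial if the corresponding index set is empty. In Definition 1, take $\alpha=0$ and $\beta$ supported on $J$. This shows that the functions $H_i$, $i\in J$, are independent, so Theorem 4 gives (i).

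Near $\hat x$, the functions $G_i$, $i\in I_{0+}$, are bounded below by some $g\in(0,1]$. There, every $x\in S(\varepsilon)$ satisfies $|H_i(x)|\le\varepsilon/g$ for $i\in I_{0+}$, also when $\varepsilon=0$. Theorem 4 now gives (ii). □

**Remark 2.** Complementarity constraints can be written as $\min\{G_i,H_i\}=0$, $i\in I$. Theorem 4 applies to their feasible set, with $k=m$, whenever these minimum functions are independent.

## 4. Upper Bound

We show that the smooth value $k$ cannot replace the right side of (1.1). The construction combines three known devices:

- the representation of sign patterns by polynomials, as in Alon, Frankl and Rödl [2];
- the interleaving of digits in Gowers and Long [7, Proposition 1.12], which generalizes the standard example for Loh's problem on increasing sequences of triples;
- sign patterns that force linear independence, the L-matrices of [11].

**Lemma 6.** *Let $1\le p\le k$, $n=2^k$, $\varepsilon>0$, and*
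$$\theta:=2^{1-k}\sum_{j<p}\binom{k-1}j.$$
*Index the coordinates of $\mathbb R^n$ by $s\in\Sigma_k$. There are Lipschitz functions $H_1,\dots,H_k$, independent at every point, and a common zero $\hat x$ such that*
$$\dim(H^{-1}(0),\hat x)\ge n-\frac p\theta-\varepsilon.$$
*Moreover, for some $L$, all Clarke subgradients $\xi$ of $H_i$ satisfy $1\le s_i\xi_s\le L$ for every $s$.*

*Proof.* Let $J\subseteq\Sigma_k$ consist of the sequences with fewer than $p$ sign changes. Then $|J|=\theta n$. For $s\in J$, choose an integer polynomial $P_s$ of degree less than $p$ with $\operatorname{sign}P_s(i)=s_i$ for $i=1,\dots,k$. One such polynomial has a root at $i+\frac12$ for each sign change between $i$ and $i+1$.

Let $q$ be a large integer. As $a$ ranges over $\{0,\dots,q-1\}^J$, the sum $\sum_sa_sP_s$ takes at most $C_0q^p$ values, with $C_0$ independent of $q$. It is therefore constant on a set $\Delta$ with $|\Delta|\ge q^{|J|-p}/C_0$. Evaluating at $i$, we see that for distinct $a,a'\in\Delta$ the numbers $s_i(a_s-a'_s)$, $s\in J$, take both signs.

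Enumerate the group $\Sigma_k$, under coordinatewise multiplication, as $g_1,\dots,g_n$. Put $K:=q^{|J|}$. To $(a^1,\dots,a^n)\in\Delta^n$ we associate a point $z\in\{0,\dots,K-1\}^{\Sigma_k}$ as follows. The base-$q$ digits of $z_s$, starting with the most significant, are the numbers $a^l_{g_ls}$ for the $|J|$ indices $l$ with $g_ls\in J$, in increasing order of $l$.

Consider two tuples and the first $l$ at which they differ. In each coordinate where the digits supplied by this $l$ differ, those digits decide the sign of $z_s-z'_s$. We therefore obtain a set $\Gamma$ of $|\Delta|^n$ points such that

$$s_i(z_s-z'_s),\ s\in\Sigma_k,\ \text{ take both signs, for all }i\text{ and all distinct }z,z'\in\Gamma.\tag{4.1}$$

Put $\lambda:=1/(K+1)$ and

$$D:=\Big\{\sum_{j\ge0}\lambda^jz^j\ \Big|\ z^j\in\Gamma\Big\}.$$

Suppose that the expansions of $y,x\in D$ first differ at place $j$. Since $(K-1)\sum_{l\ge1}\lambda^l=1-1/K$, property (4.1) gives, for each $i$,

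$$\max_ss_i(y_s-x_s)\ge\frac{\lambda^j}K,\qquad\max_s|y_s-x_s|\le K\lambda^j.\tag{4.2}$$

Thus $D$ is a strongly separated self-similar set. At each of its points it has dimension $\ln|\Gamma|/\ln(K+1)$; see [5]. The lower limit of this number as $q\to\infty$ is at least $n(|J|-p)/|J|=n-p/\theta$. Fix $q$ sufficiently large, and take any $\hat x\in D$.

Let $L:=nK^2$ and $\omega(t):=\max\{t,Lt\}$. Following McShane's extension formula, define

$$H_i(y):=\min_{x\in D}\sum_{s\in\Sigma_k}\omega\big(s_i(y_s-x_s)\big).$$

For $y\in D$, the sum is zero at $x=y$. For other $x$ it is at least $L\lambda^j/K-nK\lambda^j=0$, by (4.2). Hence $H_i$ vanishes on $D$.

The slopes of $H_i$ in the signed coordinate direction $s_ie_s$ lie in $[1,L]$. This gives the bounds on the subgradients. Given $\beta\ne0$ and subgradients $\xi^i$ of $H_i$, choose $s$ with $s_i\beta_i=|\beta_i|$ for all $i$. The $s$-coordinate of $\sum_i\beta_i\xi^i$ is at least $\sum_i|\beta_i|>0$. Thus the functions are independent. □

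**Theorem 6.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, whenever $k\ge C_\varepsilon$ and $n\ge C_\varepsilon k$,*
$$\frac k{400\ln n}\ \le\ c(k,n)\ \le\ \Big(\frac12+\varepsilon\Big)k.$$

*Proof.* The first inequality is (1.1). For the second, we may assume $\varepsilon<1$. Apply Lemma 6 with $w$ functions and $p=\lceil(\frac12+\frac\varepsilon4)w\rceil$. By the law of large numbers, $\theta\to1$ as $w\to\infty$. Hence we can fix $w$ and an independent system on $\mathbb R^{2^w}$ whose zero set has local codimension at most $(\frac12+\frac\varepsilon2)w$.

Take $\lfloor k/w\rfloor$ copies of this system on disjoint sets of variables. Complete them to $k$ functions by fewer than $w$ new coordinate functions, and leave the remaining variables free. This is possible if $n\ge2^wk$, and the resulting functions are independent. Since $\dim(A\times A')\ge\dim A+\dim A'$ for compact sets [5], the local codimension is at most $(\frac12+\frac\varepsilon2)k+w$. This suffices for $k\ge2w/\varepsilon$. □

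We close with two examples.

**Example 1.** In Lemma 6 take $k=3$ and $p=2$, so that $\theta=\frac34$, and take $\varepsilon<\frac13$. Put $G_1=G_2=G_3=1$. We obtain an MPVC in $\mathbb R^8$ with $S=H^{-1}(0)$, which satisfies NNAMCQ at every feasible point. Its feasible set has dimension at least $\frac{16}3-\varepsilon$, whereas smooth data would give $5$.

**Example 2.** Theorem 4 cannot be obtained by applying the implicit function theorem to a subfamily of the constraints. Let $k\ge3$, and identify $\mathbb R^n$ with the space of multilinear polynomials of degree at most three on $\Sigma_k$. Then $n\le k^3$. With $L$ from Example 1, put

$$A_i:=\{\xi\in\mathbb R^n\mid1\le s_i\,\xi(s)\le L\ \text{ for all }s\in\Sigma_k\}.$$

Let $H_i$ be any locally Lipschitz functions with $\partial_cH_i(0)=A_i$, for instance the support functions. They are independent at $0$, by the last argument in the proof of Lemma 6. Theorem 4 gives local codimension at least $k/(1200\ln k)$.

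Suppose that three of these sets, say $A_1,A_2,A_3$, had all their selections independent on one three-dimensional subspace $V$. Consider any three Lipschitz functions whose subgradients lie everywhere in $A_1,A_2,A_3$, respectively. By compactness and the mean value theorem, their common zero set would be contained in a Lipschitz graph over $V^\perp$. It would thus have dimension at most $n-3$.

Now compose the functions of Example 1 with the linear surjection $x\mapsto(\langle\mathbf 1_\tau,x\rangle)_{\tau\in\Sigma_3}$, where $\mathbf 1_\tau$ is the indicator of $(s_1,s_2,s_3)=\tau$. The compositions have their subgradients in $A_1,A_2,A_3$, and their zero set has dimension greater than $n-3$. Hence no such $V$ exists.

## 5. Conclusion

Starting from [13], we asked what NNAMCQ, in its Clarke form, says about the size of the feasible set of a nonsmooth MPVC. We proved that $k$ independent Lipschitz equations in $n\ge2$ variables locally remove at least $k/(400\ln n)$ dimensions, however badly conditioned they are. When $k$ and $n/k$ are large, they may remove only about $k/2$.

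The constant $400$ has not been optimized, and the lower bound is informative only when $k$ is large compared with $\ln n$. We have not determined whether the logarithm can be removed.
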